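# The Price of Not Knowing the Loss in Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Features can be fitted to one loss function, or they can be required to work for all of them. We determine what the second requirement costs. Suppose that each loss with values in $[0,1]$ has its own $b$-bit feature map that raises the Bayes risk by at most $\epsilon$. Then for every integer $t\ge2$, a single feature map with $\frac{t}{t-1}b+O(\log\frac1\eta)$ bits raises all of these risks by at most $t(\epsilon+\eta)$, however large the instance and label spaces are. This trade-off is exact. With $(1+\gamma)b$ bits, where $1/\gamma$ is not an integer, the worst case tends to $\min\{1,(2+\lfloor1/\gamma\rfloor)\epsilon\}$ as $b$ grows. The features are found by rounding one linear program. The same method characterizes when a class of tasks has small generic features.

## 1 Introduction

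A representation is usually built before anyone knows which decisions it will support. Two designers therefore face different problems.

$$\text{loss revealed}\ \longrightarrow\ \boxed{\text{choose } n \text{ valued features}}\ \longrightarrow\ \text{act}$$

$$\boxed{\text{choose } m \text{ valued features}}\ \longrightarrow\ \text{loss revealed}\ \longrightarrow\ \text{act}$$

Van Rooyen and Williamson [20] place both in one framework, in which a feature map is judged by the increase in Bayes risk that it causes. The first designer can use the information bottleneck or Bregman clustering. For the second they propose minimizing Le Cam's deficiency by alternating linear programs. They show by example that the two designers choose different features. They do not bound how far behind the second designer can fall, and their alternating scheme comes with no approximation guarantee.

It is not obvious that any bound exists. Different losses may attend to unrelated aspects of the label, and the number of such aspects grows with the label space. Concatenating the features for all of them is hopeless.

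We show that the second designer needs only a few more bits and a constant multiple of the error, and we find the exact exchange rate between the two (theorem 1). It is a staircase. If the first designer can always achieve error $\epsilon$, then for large $n$ the worst case for the second is as follows, capped at $1$.

| $\log m/\log n$ | above $2$ | in $(\frac32,2)$ | in $(\frac43,\frac32)$ | in $(\frac t{t-1},\frac{t-1}{t-2})$ | $1+o(1)$ |
|---|---|---|---|---|---|
| error | $2\epsilon$ | $3\epsilon$ | $4\epsilon$ | $t\epsilon$ | $1$ |

The upper bound holds for every distribution and is achieved in polynomial time (theorem 5). To our knowledge, no comparison of the two designers that is free of the sizes of the instance and label spaces was previously known. We then drop the assumption that the distribution is known, and extend the characterization of unsupervised feature learning in [20] to any class of tasks closed under pooling (theorem 8).

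## 2 Notation and Preliminaries

The label, instance and action spaces $Y,X,A$ are finite, and $[m]=\{1,\dots,m\}$. A *loss* is a function $L:Y\times A\to[0,1]$. Suprema over losses include the choice of $A$. Logarithms are natural unless a base is shown.

We write $\mathcal P(X)$ for the distributions on $X$ and $M(X,Z)$ for the Markov kernels from $X$ to $Z$. Kernels are row stochastic matrices and measures are row vectors, so $FG$ means first $F$ and then $G$. Row $x$ of $K$ is $K_x$. Functions are identified with deterministic kernels.

For a nonnegative measure, $|\mu|$ is its mass. The relation $\le$, the minimum $\wedge$ and the positive part $(\cdot)_+$ are pointwise. The total variation distance between distributions is

$$\|p-q\|=|(p-q)_+|=\max_{0\le f\le1}(\mathbb E_pf-\mathbb E_qf).$$

Applying the same kernel to $p$ and $q$ cannot increase it.

A *task* is a distribution $P\in\mathcal P(Y\times X)$, with marginals $P_Y,P_X$ and class conditionals $p_y\in\mathcal P(X)$. The task $PF$ is obtained by passing the instance through $F$. In particular,

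$$\|P-PK\|=\mathbb E_{y\sim P_Y}\|p_y-p_yK\|\qquad\text{for }K\in M(X,X).$$

As in [20], a *feature map* is any kernel $F\in M(X,Z)$. The *Bayes risk* and the *feature gap* are

$$\underline R_L(P)=\min_{a:X\to A}\mathbb E_PL(y,a(x)),\qquad \Delta\underline R_L(P,F)=\underline R_L(PF)-\underline R_L(P).$$

The worst feature gap over all losses is $\delta(P,F)=\sup_L\Delta\underline R_L(P,F)$.

## 3 Supervised Feature Learning / Loss Specific and Loss Insensitive Features

The two designers differ in the order of two quantifiers. Define the *specific* and *universal* gaps

$$S_P(n)=\sup_L\ \min_{F\in M(X,[n])}\Delta\underline R_L(P,F),\qquad U_P(m)=\inf_{F\in M(X,[m])}\ \sup_L\Delta\underline R_L(P,F).$$

Clearly $S_P(n)\le U_P(n)$. The *price of not knowing the loss* is

$$\Phi(\epsilon,n,m)=\sup\{U_P(m):S_P(n)\le\epsilon\},$$

where the supremum is over all tasks on all finite spaces.

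**Theorem 1 (Exact Price).** *Fix $\epsilon\in(0,1)$ and an integer $t\ge2$. If $n\to\infty$ and $m=m(n)$ satisfies*

$$m^{t-1}/n^{t}\to\infty\qquad\text{and}\qquad m^{t-2}/n^{t-1}\to0,$$

*then $\Phi(\epsilon,n,m)\to\min\{1,t\epsilon\}$. If instead $m\le n^{1+o(1)}$, then $\Phi(\epsilon,n,m)\to1$.*

For $t=2$ the second condition is automatic. Doubling the number of bits thus brings the price down to a factor of two, and no further increase depending only on $n$ lowers it. At the other extreme, every loss may have excellent $b$-bit features while every feature map with $b+o(b)$ bits is almost useless for some loss.

Theorem 1 follows from two bounds that locate each step of the staircase to within a constant factor in $m$.

**Theorem 2.** *For all tasks $P$, integers $n\ge1$ and $t\ge2$, and $\eta\in(0,1)$,*

$$m\ge4\eta^{-6}\,n\,\min\{n,|Y|\}^{1/(t-1)}\quad\Longrightarrow\quad U_P(m)\le t\,(S_P(n)+2\eta).$$

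**Theorem 3.** *For all integers $d\ge1$ and all $\epsilon,\eta\in(0,1)$ there are $c>0$ and $n_0$ such that*

$$n\ge n_0,\quad m^{d-1}\le c\,n^d\quad\Longrightarrow\quad\Phi(\epsilon,n,m)\ge\min\{1,(d+1)\epsilon\}-\eta.$$

All proofs are in the additional material.

### 3.1 Link to Deficiency and Shared Randomness

Both gaps measure how well $P$ can be reconstructed. Let $\mathcal K_n\subseteq M(X,X)$ be the convex hull of the functions $X\to X$ that take at most $n$ values.

**Lemma 4.** *For all tasks $P$ and feature maps $F\in M(X,Z)$,*

$$\delta(P,F)=\min_{G\in M(Z,X)}\|P-PFG\|,\qquad S_P(n)=\min_{K\in\mathcal K_n}\|P-PK\|.$$

The first identity is Le Cam's randomization theorem [14, 19], which identifies $\delta$ with the weighted deficiency. The second comes from the same minimax argument. The case $\delta=0$ is classical sufficiency, and de Heide [9] discusses how little compression it can allow.

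By lemma 4, $U_P$ is the least error in one-shot *blind compression* of the class conditionals. The quantity $S_P$ is the least error when the encoder and decoder share a random seed. Blind compression has been studied for long blocks [1, 13] and for smooth parametric families [11]. In that language, theorem 1 gives the exact worst case value of shared randomness in one shot.

This value differs from that in neighbouring problems. When the aim is to compute a function, Newman's theorem [16] removes a shared seed at a cost of $O(\log\log|X|)$ bits. The examples behind theorem 3 with $d\ge2$ have $|X|$ polynomial in $n$ and still lose a constant fraction of the bits. When the aim is to simulate a kernel, removing the seed replaces mutual information by Wyner's common information [8, 21], which can be arbitrarily larger. A factor of two also appears in distribution preserving compression under squared error [3], where the distortion is known in advance.

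### 3.2 Link to Linear Programming

Define the *width* of $K\in M(X,X)$ by

$$w(K)=\sum_{x'}\max_xK(x,x').$$

Width is convex, and the width of a function is its number of values. Hence

$$\mathrm{LP}_P(n):=\min_{w(K)\le n}\|P-PK\|\ \le\ S_P(n)\ \le\ U_P(n).\tag{1}$$

The left side is a linear program of size polynomial in $|X|$ and $|Y|$. The width constraint is the non-signalling relaxation from channel simulation [7]. Oufkir, Fawzi and Berta [17] round that relaxation to a protocol with shared randomness. We need to round it to a single feature map.

Given $K$, put $\nu_K(x')=\max_xK(x,x')/w(K)$. The *landmark features* with starting distribution $\nu$ are built as follows.

1. Compute $\pi=\eta\sum_{j\ge0}(1-\eta)^j\nu K^j$.
2. Draw landmarks $z_1,\dots,z_m$ independently from $\pi$, and fix them.
3. Let $F(x,i)$ be proportional to $K(x,z_i)/\pi(z_i)$. If all these weights vanish, choose $F_x$ arbitrarily.
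4. Let the reconstruction kernel be $G_i=K_{z_i}$.

Step 3 is the likelihood encoder used in soft covering arguments [8].

**Theorem 5 (Rounding).** *Let $w(K)\le n$, and let $t,\eta,m$ be as in theorem 2. The landmark features with $\nu=\frac12(\nu_K+P_XK)$ satisfy*

$$\mathbb E\,\|P-PFG\|\le t\,(\|P-PK\|+2\eta).$$

Applying this to a solution of (1) proves theorem 2. It also gives a randomized polynomial time bicriteria approximation for the loss insensitive problem of [20]. Step 1 is a linear system, and we may assume $m<|X|$ since otherwise the identity map will do.

The factor $t$ has a simple explanation. Suppose that $K$ moves a class conditional by $\epsilon$. The kernel $FG$ imitates two steps of $K$, which costs $2\epsilon$. The second step hides the fact that the first ended at a landmark, unless it lowers the density relative to $\pi$ by a factor greater than about $m/n=n^{1/(t-1)}$. The relevant densities lie roughly between $1$ and $n$, so such a fall must cross one of $t-2$ intermediate levels. Lemma 9 shows that only about $\epsilon$ of the mass can fall across each level. The total is $2\epsilon+(t-2)\epsilon$.

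Landmark features are randomized. Deterministic features achieve the same trade-off up to a factor of two.

**Theorem 6.** *Let $t\ge2$, $\eta\in(0,1)$ and $m\ge\eta^{-5}n^{t/(t-1)}$. For every task $P$ there is a function $\phi:X\to[2m]$ with*

$$\delta(P,\phi)\le(2t-1)S_P(n)+6t\eta.$$

## 4 Unsupervised Feature Learning

In unsupervised learning the task is unknown as well as the loss. One may instead know a kernel $K$, such as a data augmentation, that changes the relevant class conditionals very little. The next theorem turns such a kernel into features without using labels or a prior.

**Theorem 7 (Uniform Rounding).** *Let $w(K)\le n$, $t\ge2$, $\eta\in(0,1)$ and $m\ge640\,t\,\eta^{-5}n^{t/(t-1)}$. There are $F\in M(X,[m])$ and $G\in M([m],X)$ such that*

$$\|p-pFG\|\le(t+1)(\|p-pK\|+7\eta)\qquad\text{for every }p\in\mathcal P(X).$$

*If also $m\ge64\,\eta^{-4}n\log(4t|X|)$, the right side can be replaced by $t(\|p-pK\|+3\eta)$.*

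Dubois et al. [10] characterize the rate needed for all tasks that are exactly invariant under an equivalence relation, with log loss. Theorem 7 allows approximate invariance under an arbitrary kernel and covers every bounded loss.

### 4.1 Generic Features for a Class of Tasks

Let $\mathcal C$ be any class of tasks on $X$, with possibly different label spaces. A *pool* of $P_1,\dots,P_k\in\mathcal C$ draws an index $i$ from some distribution, draws $(y,x)\sim P_i$, and uses $(i,y)$ as the label. Put

$$S_{\mathcal C}(n)=\sup_{P\in\mathcal C}S_P(n),\qquad U_{\mathcal C}(m)=\inf_{F\in M(X,[m])}\sup_{P\in\mathcal C}\delta(P,F),$$

$$\mathrm{LP}_{\mathcal C}(n)=\min_{w(K)\le n}\ \sup_{P\in\mathcal C}\|P-PK\|.$$

In $S_{\mathcal C}$ the features may depend on both the task and the loss. In $U_{\mathcal C}$ they depend on neither.

**Theorem 8.** *Let $\mathcal C$ be closed under pooling, and let $t,\eta,m$ be as in the first part of theorem 7. Then*

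$$\mathrm{LP}_{\mathcal C}(n)\le S_{\mathcal C}(n)\le U_{\mathcal C}(n)\qquad\text{and}\qquad U_{\mathcal C}(m)\le(t+1)(\mathrm{LP}_{\mathcal C}(n)+7\eta).$$

*Under the extra condition in theorem 7, the last bound improves to $t(\mathrm{LP}_{\mathcal C}(n)+3\eta)$.*

Up to these factors, three properties of $\mathcal C$ are therefore equivalent:

1. Each supervised problem has its own small feature map.
2. One small feature map serves all the problems.
3. One kernel of small width leaves every task almost unchanged.

The factor $t$ cannot be improved. By lemma 4, the pools of copies of a single task $P$ form a class with the same $S$ and $U$ as $P$, so theorem 3 applies.

For the class of all tasks with marginal $P_X$, the quantity $\sup_P\|P-PK\|$ is the probability that $K$ changes $x\sim P_X$. A coupling gives the upper bound, and the task $y=x$ attains it. This is the reconstruction criterion of [20]. For smaller classes, approximate invariance takes the place of reconstruction.

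Two recent results concern related kinds of universality. Hu et al. [12] construct deterministic features of $O(d^*\log\frac1\epsilon)$ bits for a class of Boolean functions of dual VC dimension $d^*$, matching the worst case bound with shared randomness. Harbuzova, Ordentlich and Polyanskiy [5] construct one nearly optimal codebook for a Gaussian source under all quadratic distortions, with an encoder that knows the distortion. Theorems 2 and 8 assume no such structure, and compare directly with the best specific features for the problem at hand.

### 4.2 Hierarchical Learning of Features

One chain of features can be competitive at every accuracy. Suppose $S_P(n_j)\le2^{-j}$ for $j=1,\dots,k$. Theorem 5 with $\eta=2^{-j-1}$ gives $F_j,G_j$ with $\frac t{t-1}\log_2n_j+O(j)$ bits and $\|P-PF_jG_j\|\le t2^{1-j}$. Form the chain

$$X\xrightarrow{\ F_k\ }Z_k\xrightarrow{\ G_kF_{k-1}\ }Z_{k-1}\longrightarrow\cdots\xrightarrow{\ G_2F_1\ }Z_1 .$$

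By the triangle inequality, layer $Z_j$ has feature gap at most $\sum_{i\ge j}t2^{1-i}\le4t\,2^{-j}$ for every loss.

## 5 Illustrations

**Why the Factor Two Persists.** Let $X=Y$ be the vertices of a very large pseudorandom graph of small constant density. The instance is either the label or a random neighbour of it, each with probability $\frac12$. A random dictionary of constant size contains a neighbour of almost every vertex. With a shared dictionary one can therefore take a random step, which reproduces the neighbour half of the task from the exact half. Thus $S_P(n)$ is at most about $\frac12$. A fixed small feature map can reproduce neither half, because it can only build the task from a few product sets, and large product sets contain few edges. Thus $U_P(m)$ is close to $1$.

**The Remaining Steps.** Now take $|X|=q^d$ and a graph whose degree is a small multiple of $q$. The instance is the end of a random walk from the label, with length uniform on $\{0,\dots,d\}$. One more step changes the task by at most $1/(d+1)$ and needs a shared dictionary of size about $q^{d-1}$. Without a shared seed, none of the $d+1$ walk lengths can be reproduced with $o(q^d)$ feature values. The proof of theorem 3 makes both examples precise.

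**Few Labels.** Taking $t=2$ in theorem 2 gives error $2\epsilon+4\eta$ with $b+\log_2|Y|+6\log_2\frac1\eta+O(1)$ bits. For a fixed label space and tolerance, the overhead does not grow with $b$.

## 6 Conclusion

Loss insensitive features cost an integer factor in the feature gap, and theorem 1 determines that factor from the ratio of the two bit budgets. One linear program finds features that attain it. The results concern bounded losses and Bayes risks on finite spaces, and we have not addressed estimation from samples. Two constants remain open. For deterministic features the factor lies between $t$ and $2t-1$. For classes of tasks with no restriction on $|X|$ it lies between $t$ and $t+1$.

## 7 Additional Material

### 7.1 Background on the Cited Tools

We use the finite dimensional minimax theorem, the prime number theorem for arithmetic progressions, and the four results below. Here $z_1,\dots,z_m$ are iid and $\mathbb E_m$ denotes their empirical average.

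**Chernoff's bound.** If $0\le f\le N$, $\mathbb Ef=1$ and $0<\eta\le1$, then $\Pr(\mathbb E_mf>1+\eta)\le e^{-m\eta^2/(3N)}$.

**Talagrand's inequality**, as a consequence of Bousquet's version [4]. Let $V=\max_f(\mathbb Ef-\mathbb E_mf)$ over a finite class of functions with values in $[0,\beta]$ and variance at most $v$. With probability at least $1-e^{-u}$,

$$V\le2\,\mathbb EV+\sqrt{2uv/m}+4\beta u/(3m).$$

**Symmetrization and contraction** [15]. If $\psi$ is $a$-Lipschitz and the $\sigma_i$ are independent uniform signs, then for any bounded class of functions on a finite set,

$$\mathbb E\sup_f\big(\mathbb E\psi(f)-\mathbb E_m\psi(f)\big)\le2a\,\mathbb E\sup_f\frac1m\sum_i\sigma_if(z_i).$$

**Weil's bound** [6, Theorem 5.38]. If $q$ is prime and $f\in\mathbb F_q[b]$ has degree $s$ with $1\le s<q$, then $\big|\sum_{b\in\mathbb F_q}e^{2\pi if(b)/q}\big|\le(s-1)\sqrt q$.

### 7.2 Analysis of Landmark Features

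Fix $K$, $\eta\in(0,1)$ and $t\ge2$. Suppose the starting distribution satisfies $K_x\le n'\nu$ for all $x$, and put $N=n'/\eta$. Since $\pi=\eta\nu+(1-\eta)\pi K$, we have

$$\eta\nu\le\pi,\qquad K_x\le N\pi,\qquad(1-\eta)\pi K\le\pi.\tag{2}$$

Fix also a number $\Lambda\ge1$. Define

$$D=(\Lambda/\eta)^{1/(t-1)},\qquad\lambda_j=\eta D^j\quad(0\le j\le t-1),$$

so that $\lambda_0=\eta$ and $\lambda_{t-1}=\Lambda$. Let $\mathcal B_j$ be the family of sets $B\subseteq\operatorname{supp}\pi$ with $\pi(B)\le D/\lambda_j$.

#### 7.2.1 Mass Falling Across a Level

The following is a stability form of the data processing inequality for the quantity $|(q-\lambda\pi)_+|$.

**Lemma 9.** *Let $J\in M(X,X)$ satisfy $(1-\gamma)\pi J\le\pi$ with $\gamma\in[0,1]$. Let $q\in\mathcal P(X)$, $\lambda>0$ and $B=\{x:qJ(x)\le\lambda\pi(x)\}$. Then*

$$\big((q-\lambda\pi)_+J\big)(B)\le\|q-qJ\|+\gamma.$$

*Proof.* Write $q=a+e$ with $a=q\wedge(1-\gamma)\lambda\pi$. Then $e\ge(q-\lambda\pi)_+$ and $aJ\le\lambda\pi$. On $B$ we have $qJ\wedge\lambda\pi=aJ+eJ$. Off $B$ we have $qJ\wedge\lambda\pi=\lambda\pi\ge aJ$. Summing over $X$ gives

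$$eJ(B)\le|qJ\wedge\lambda\pi|-|a|.$$

Now use $|qJ\wedge\lambda\pi|\le|q\wedge\lambda\pi|+\|q-qJ\|$ and $|a|\ge(1-\gamma)|q\wedge\lambda\pi|$. ∎

**Lemma 10.** *Let $J,\gamma,q$ be as in lemma 9, with $qJ$ supported in $\operatorname{supp}\pi$. For every nonnegative measure $\omega$,*

$$|(qJ-\omega)_+|\le\eta+(t-2)(\|q-qJ\|+\gamma)+|(q-\Lambda\pi)_+|+\sum_{j=1}^{t-1}\max_{B\in\mathcal B_j}\big[(q\wedge\lambda_j\pi)J(B)-\omega(B)\big].$$

*Proof.* Let $h=qJ/\pi$. Partition $\operatorname{supp}\pi$ into

$$B_0=\{h\le\lambda_0\},\qquad B_j=\{\lambda_{j-1}<h\le\lambda_j\}\quad(1\le j\le t-2),\qquad B_{t-1}=\{h>\lambda_{t-2}\}.$$

For $j\ge1$, Markov's inequality gives $\pi(B_j)\le1/\lambda_{j-1}=D/\lambda_j$. So every subset of $B_j$ lies in $\mathcal B_j$.

With $E=\{qJ>\omega\}$, the left side of the claim is $\sum_j(qJ-\omega)(E\cap B_j)$. The term $j=0$ is at most $\eta$. For $j\ge1$, split $q=(q-\lambda_j\pi)_++q\wedge\lambda_j\pi$. This bounds term $j$ by $((q-\lambda_j\pi)_+J)(B_j)$ plus the $j$th maximum. For $j\le t-2$, lemma 9 bounds the first part by $\|q-qJ\|+\gamma$. For $j=t-1$, the first part is at most $|(q-\Lambda\pi)_+|$. ∎

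#### 7.2.2 Sampling Error

For a signed measure $\sigma$ on $\operatorname{supp}\pi$, put $\|\sigma\|_\pi^2=\sum_x\sigma(x)^2/\pi(x)$. By (2) and Cauchy–Schwarz,

$$\|K_x\|_\pi^2\le N,\qquad\max_{B\in\mathcal B_j}\sigma(B)\le\sqrt{D/\lambda_j}\;\|\sigma\|_\pi.\tag{3}$$

For a nonnegative measure $\mu$ on $\operatorname{supp}\pi$, define

$$\hat\mu=\frac1m\sum_{i=1}^m\frac{\mu(z_i)}{\pi(z_i)}\,\mathbf 1_{z_i},\qquad V_j(\mu)=\max_{B\in\mathcal B_j}(\mu K-\hat\mu K)(B),$$

where $\mathbf 1_z$ is the unit mass at $z$. The map $\mu\mapsto\hat\mu$ is linear and monotone, and $\mathbb E\hat\mu=\mu$.

Suppose $|\mu|\le1$ and $\mu\le c\lambda_j\pi$. By independence,

$$\mathbb E\|\mu K-\hat\mu K\|_\pi^2\le\frac1m\sum_z\frac{\mu(z)^2}{\pi(z)}\|K_z\|_\pi^2\le\frac{c\lambda_jN}m.$$

Together with (3), this gives

$$\mathbb E\,V_j(\mu)\le\sqrt{cND/m}.\tag{4}$$

We next account for the normalization of $F$. Let $s_x=|\widehat{K_x}|$. It is an average of $m$ iid variables in $[0,N]$ with mean $1$, so

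$$\mathbb E(s_x-1)_+\le\sqrt{N/m}.\tag{5}$$

By construction $\widehat{K_x}K=s_xF_xG$, including when $s_x=0$. Hence for every nonnegative measure $\mu$ on $X$ and every set $B$,

$$\widehat{\mu K}K(B)-\mu FG(B)\le\sum_x\mu(x)(s_x-1)_+.\tag{6}$$

Finally, define

$$W_j(q)=\max_{B\in\mathcal B_j}\big[(q\wedge\lambda_j\pi)K(B)-\hat qK(B)\big].$$

Let $p\in\mathcal P(X)$ satisfy $pK\le\Lambda\pi$. Apply lemma 10 with $J=K$, $\gamma=\eta$, $q=pK$ and $\omega=\hat qK$, and then apply (6). For every choice of landmarks this yields

$$\|pK^2-pFG\|\le(t-2)\|pK-pK^2\|+(t-1)\eta+\sum_{j=1}^{t-1}W_j(pK)+\sum_xp(x)(s_x-1)_+.\tag{7}$$

### 7.3 Proofs of the Results in the Main Text

#### 7.3.1 Proof of Lemma 4

Let $K\in\mathcal K_n$, let $L$ be a loss, and let $a$ be its Bayes rule for $P$. Then

$$\mathbb E_{PK}L(y,a(x))\le\underline R_L(P)+\|P-PK\|.$$

The left side is an average of risks of rules that use $n$-valued features. One of these rules is at least as good as the average, so $S_P(n)\le\|P-PK\|$.

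Conversely, let $v=\min_{K\in\mathcal K_n}\|P-PK\|$. The minimax theorem gives $f:Y\times X\to[0,1]$ with $\mathbb E_{PK}f\ge\mathbb E_Pf+v$ for all $K\in\mathcal K_n$. Regard $f$ as a loss with $A=X$. Every $F\in M(X,[n])$ is a mixture of functions, so $F$ followed by any rule $[n]\to X$ lies in $\mathcal K_n$. Therefore

$$\underline R_f(PF)\ge\mathbb E_Pf+v\ge\underline R_f(P)+v.$$

This proves the second identity. The same two steps with $\{FG:G\in M(Z,X)\}$ in place of $\mathcal K_n$ prove the first. ∎

#### 7.3.2 Proof of Theorems 5 and 2

Here $K_x\le n\nu_K\le2n\nu$, so we take $N=2n/\eta$. Put $k=\min\{n,|Y|\}$ and $\Lambda=2k/\eta^2$. Then $D\le2\eta^{-3}k^{1/(t-1)}$, and the hypothesis on $m$ gives $m\ge ND/\eta^2$.

Call a label $y$ *good* if $p_yK\le\Lambda\pi$. If $k=n$, then $N\le\Lambda$ and all labels are good by (2). If $k=|Y|$, every label with $P_Y(y)\ge\eta/k$ is good, because

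$$p_yK\le(k/\eta)P_XK\le(2k/\eta)\nu\le\Lambda\pi.$$

In both cases the other labels have total probability at most $\eta$.

Fix a good label and write $p=p_y$, $q=pK$ and $e_y=\|p-pK\|$. Monotonicity gives $W_j(q)\le V_j(q\wedge\lambda_j\pi)$, whose expectation is at most $\eta$ by (4). The last term of (7) has expectation at most $\eta$ by (5). Also $\|pK-pK^2\|\le e_y$ and $\|p-pK^2\|\le2e_y$. Hence

$$\mathbb E\|p-pFG\|\le2e_y+(t-2)e_y+(2t-1)\eta.$$

Averaging over $y$, with the remaining labels contributing at most $\eta$, proves theorem 5.

For theorem 2, take $K$ optimal in (1). Fix landmarks that do at least as well as the expectation, and use the first identity of lemma 4. ∎

#### 7.3.3 Proof of Theorem 3

In this proof $q$ denotes a prime. Fix an integer $k\ge4(d+1)/\eta$, and take $q>dk$ with $q\equiv1\pmod k$. The size of $q$ is chosen at the end.

**The task.** Let $X=Y=\mathbb F_q^d$ and

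$$\Gamma=\{(a,a^2,\dots,a^d):a\text{ is a nonzero }k\text{th power}\},\qquad h=|\Gamma|=\frac{q-1}k\ge\frac q{2k}.$$

Let $T(x,x')=1$ if $x'-x\in\Gamma$ and $T(x,x')=0$ otherwise. Put

$$K=T/h,\qquad\rho_j=q^{-d}h^{-j},\qquad P_j=\rho_jT^j,\qquad P=\frac1{d+1}\sum_{j=0}^dP_j.$$

Each $P_j$ is a task and $P_jK=P_{j+1}$. The sum telescopes, so $\|P-PK\|\le1/(d+1)$.

**The specific gap.** Draw $n-1$ independent uniform points of $X$. Map $x$ to the first of them lying in $x+\Gamma$, or to the first point drawn if there is none. The average $K'$ of these maps lies in $\mathcal K_{n-1}$. The first point in $x+\Gamma$, when it exists, is uniform on that set. Therefore $K'\ge(1-\kappa)K$, where

$$\kappa=(1-h/q^d)^{n-1}\le\exp\Big(-\frac{n-1}{2kq^{d-1}}\Big).$$

It follows that

$$\|P-PK'\|\le\frac1{d+1}+\kappa.\tag{8}$$

**The spectrum.** The characters of $\mathbb F_q^d$ form an orthogonal eigenbasis of $T$. The trivial character has eigenvalue $h$. Every other eigenvalue has the form $\frac1k\sum_{b\ne0}e^{2\pi if(b^k)/q}$, where $f$ is a nonconstant polynomial of degree at most $d$. By Weil's bound its modulus is at most $d\sqrt q\le\sqrt{Ch}$, where $C=2kd^2$. Thus for $0\le j\le d$,

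$$T^j(y,x)=\frac{h^j}{q^d}+E_j(y,x),\qquad\frac{h^j}{q^d}\le\frac1k,\qquad\|E_j\|_{\rm op}\le(Ch)^{j/2}.\tag{9}$$

**Product measures overlap little with $P$.** We use a truncated version of the expander mixing argument [2]. Let

$$Q(y,x)=\sum_{z=1}^m\alpha_z(y)\beta_z(x),$$

where $\alpha_z,\beta_z\ge0$ and the masses $\omega_z=|\alpha_z||\beta_z|$ sum to at most $1$. The entries of $T^j$ are nonnegative integers, and $u\mapsto u\wedge\rho_j$ is subadditive. Hence

$$|Q\wedge P_j|\le\sum_z\sum_{y,x}T^j(y,x)\big(\alpha_z(y)\beta_z(x)\wedge\rho_j\big).\tag{10}$$

Substitute (9). The constant part contributes at most $1/k$.

For the part involving $E_j$, let $\xi$ be a Cauchy variable with $\mathbb Ee^{i\xi s}=e^{-|s|/2}$. For $u,v,\rho>0$,

$$uv\wedge\rho=\sqrt{\rho uv}\;e^{-|\log(uv/\rho)|/2}=\mathbb E_\xi\big[\rho^{1/2-i\xi}\,u^{1/2+i\xi}\,v^{1/2+i\xi}\big].$$

The two outer expressions also agree when $uv=0$, with the convention $0^{1/2+i\xi}=0$. The complex vectors $\alpha_z^{1/2+i\xi}$ and $\beta_z^{1/2+i\xi}$ have Euclidean norms $\sqrt{|\alpha_z|}$ and $\sqrt{|\beta_z|}$. So $E_j$ contributes to (10) at most

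$$\sum_z\|E_j\|_{\rm op}\sqrt{\rho_j\omega_z}\le C^{j/2}q^{-d/2}\sum_z\sqrt{\omega_z}\le\sqrt{C^dm/q^d}.$$

Since $P\le\sum_jP_j$, we conclude that

$$|Q\wedge P|\le(d+1)\Big(\frac1k+\sqrt{C^dm/q^d}\Big).\tag{11}$$

**Choice of the prime.** We require

$$n-1\ge2kq^{d-1}\log\frac{2(d+1)}\eta\qquad\text{and}\qquad m\le\Big(\frac\eta{4(d+1)}\Big)^2C^{-d}q^d.\tag{12}$$

If $d=1$, the first condition holds for large $n$ regardless of $q$, and the second holds for all large $q$.

If $d\ge2$, let $q_*$ be the real number giving equality in the first condition. For large $n$ there is a prime $q\equiv1\pmod k$ in $[q_*/2,q_*]$, and it exceeds $dk$. Then $q^d$ is at least a positive constant times $n^{d/(d-1)}$. The second condition therefore follows from $m^{d-1}\le cn^d$ when $c$ is small enough.

Under (12), the right side of (8) is at most $(1+\eta/2)/(d+1)$, and the right side of (11) is at most $\eta/2$.

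**Scaling to $\epsilon$.** Add a new point $\bot$ to both $X$ and $Y$. Define

$$P'=\theta P+(1-\theta)\mathbf 1_{(\bot,\bot)},\qquad\theta=\min\Big\{1,\frac{(d+1)\epsilon}{1+\eta/2}\Big\}.$$

Extend $K'$ by fixing $\bot$. The extension lies in $\mathcal K_n$, so (8) and lemma 4 give $S_{P'}(n)\le\epsilon$.

Now let $F$ be any $m$-valued feature map and $G$ any reconstruction kernel. We have $P'FG(y,x)=\sum_zP'F(y,z)G(z,x)$. Its restriction $Q$ to $\mathbb F_q^d\times\mathbb F_q^d$ is therefore covered by (11), and

$$\|P'-P'FG\|\ge|(\theta P-Q)_+|\ge\theta-|Q\wedge P|\ge\theta-\eta/2.$$

Since $\theta\ge\min\{1,(d+1)\epsilon\}-\eta/2$, lemma 4 completes the proof. ∎

#### 7.3.4 Proof of Theorem 1

Fix $\eta\in(0,1)$. For large $n$, the first condition on $m$ allows us to apply theorem 2. The second allows us to apply theorem 3 with $d=t-1$. Thus eventually

$$\min\{1,t\epsilon\}-\eta\le\Phi(\epsilon,n,m)\le\min\{1,t(\epsilon+2\eta)\}.$$

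Let $\eta\to0$. If $m\le n^{1+o(1)}$, theorem 3 eventually applies for each fixed $d$, and we take $d\ge1/\epsilon$. ∎

#### 7.3.5 Proof of Theorem 6

We may assume $\eta\le\frac12$, since otherwise the bound exceeds $1$. Take $K$ optimal in (1), $\nu=\nu_K$ and $N=\Lambda=n/\eta$. Then $D\le\eta^{-2}n^{1/(t-1)}$, so $m\ge ND/\eta^2$.

Draw landmark features $F,G$. Call $x$ *heavy* if $\pi(x)>1/m$ and *light* otherwise. There are fewer than $m$ heavy points. Give each heavy $x$ its own symbol, decoded by $K_xK$. For each light $x$, independently draw $\phi(x)\sim F_x$, and decode by $G$. Let $Q\in M(X,X)$ be $\phi$ followed by this decoder.

Fix $p\in\mathcal P(X)$ and $j\in[t-1]$. Let $\mu$ be the restriction of $p\wedge\lambda_j\pi$ to the light points. The kernels $Q$ and $K^2$ agree on heavy points, so

$$(p\wedge\lambda_j\pi)K^2-pQ\le(\mu K^2-\mu FG)+(\mu FG-\mu Q).\tag{13}$$

By (2), $\mu K\le2\lambda_j\pi$. By (4), (5) and (6), the maximum over $\mathcal B_j$ of the first bracket has expectation at most $\sqrt2\eta+\eta$.

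Given the landmarks, the second bracket is a sum over light $x$ of independent centred terms $\mu(x)(F_xG-G_{\phi(x)})$. Its expected squared $\pi$-norm is at most $N\sum_x\mu(x)^2\le N\lambda_j/m$. By (3), its maximum over $\mathcal B_j$ has expectation at most $\eta$. So the maximum of the left side of (13) over $\mathcal B_j$ has expectation at most $4\eta$.

Put $e=\|p-pK\|$. Since $pK\le\Lambda\pi$, we have $|(p-\Lambda\pi)_+|\le e$. Apply lemma 10 with $J=K^2$, $\gamma=2\eta$, $q=p$ and $\omega=pQ$. Using $\|p-pK^2\|\le2e$ gives

$$\mathbb E\|p-pQ\|\le2e+\eta+(t-2)(2e+2\eta)+e+4(t-1)\eta\le(2t-1)e+6t\eta.$$

Average over $p=p_y$, fix an outcome no worse than the expectation, and apply lemma 4. ∎

#### 7.3.6 Proof of Theorem 7

Take $\nu=\nu_K$ and $N=\Lambda=n/\eta$, so that $ND/\eta^2\le\eta^{-5}n^{t/(t-1)}$. We first treat distributions supported on a small set, and then reduce to that case.

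**Lemma 11.** *Let $X_0\subseteq X$ have at most $r$ points, and let*

$$m\ge64\max\{ND/\eta^2,\ N\log(4tr)/\eta^3\}.$$

*There are landmarks such that for all $p\in\mathcal P(X_0)$,*

$$\|pK^2-pFG\|\le(t-2)\|pK-pK^2\|+3t\eta.$$

*Proof.* By (7), it suffices to arrange that $s_x\le1+\eta$ on $X_0$, and that $W_j(pK)\le2\eta$ for all $j$ and all $p\in\mathcal P(X_0)$. By Chernoff's bound, the first requirement fails with probability at most $re^{-m\eta^2/(3N)}\le\frac14$.

For the second we use Maurey's empirical method [18]. Fix $j$, write $\lambda=\lambda_j\le N$, and put

$$\ell=\lceil N/(\lambda\eta)\rceil\le2N/(\lambda\eta).$$

Let $\mathcal Q_j$ consist of the averages $\frac1\ell\sum_{i=1}^\ell K_{x_i}$ with all $x_i\in X_0$. It has at most $r^\ell$ elements.

Given $p\in\mathcal P(X_0)$, let $q=pK$, and obtain $\tilde q\in\mathcal Q_j$ by drawing the $x_i$ independently from $p$. Write $\tilde{\mathbb E}$ for the expectation over these draws. At a point of $\operatorname{supp}\pi$, put $g=q/\pi$ and $\tilde g=\tilde q/\pi$. Then $\tilde g$ has mean $g$ and variance at most $Ng/\ell\le\eta\lambda g$.

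If $g>0$, let $c=(g\wedge\lambda)/g$. As $c\le1$ and $cg\le\lambda$,

$$\tilde g\wedge2\lambda\ \ge\ c\tilde g-(c\tilde g-2\lambda)_+\ \ge\ c\tilde g-(c\tilde g-cg)^2/\lambda.$$

Taking expectations gives $g\wedge\lambda\le\tilde{\mathbb E}(\tilde g\wedge2\lambda)+\eta g$, which also holds if $g=0$.

By linearity and monotonicity, $\hat q\ge\tilde{\mathbb E}\,\hat\mu$, where $\mu=\tilde q\wedge2\lambda\pi$. Consequently, for every choice of landmarks and every $p\in\mathcal P(X_0)$,

$$W_j(pK)\le\eta+\max_{\tilde q\in\mathcal Q_j}V_j(\tilde q\wedge2\lambda\pi).\tag{14}$$

Now fix $\tilde q$ and the corresponding $\mu$. The variable $V_j(\mu)$ has the form in Talagrand's inequality, for the functions

$$z\mapsto\frac{\mu(z)}{\pi(z)}K_z(B),\qquad B\in\mathcal B_j.$$

These take values in $[0,2\lambda]$ and have variance at most $2\lambda$. Take $u=\ell\log(4tr)$, so that $\lambda u/m\le\eta^2/32$. Using (4), with probability at least $1-(4tr)^{-\ell}$,

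$$V_j(\mu)\le2\sqrt{\frac{2ND}m}+\sqrt{\frac{4\lambda u}m}+\frac{8\lambda u}{3m}\le\frac\eta{\sqrt8}+\frac\eta{\sqrt8}+\frac{\eta^2}{12}<\eta.$$

A union bound over $\tilde q$ and $j$ has total failure probability at most $\frac14$. By (14), both requirements hold with probability at least $\frac12$. ∎

**Lemma 12.** *There are a set $X_0\subseteq X$ with at most $17N^3/\eta^4$ points and a kernel $H\in M(X,X_0)$ such that $\|pHK-pK^2\|\le2\eta$ for all $p\in\mathcal P(X)$.*

*Proof.* Draw $r=\lfloor16N^3/\eta^4\rfloor+1$ independent points $v_i$ from $\pi$. Let $\psi$ equal $1$ on $(-\infty,\eta]$, equal $0$ on $[2\eta,\infty)$, and be linear in between. By symmetrization and contraction, followed by Cauchy–Schwarz and (3),

$$\mathbb E\sup_{g\in[-1,1]^X}\Big(\mathbb E_\pi\psi(Kg)-\frac1r\sum_i\psi(Kg(v_i))\Big)\le\frac2\eta\,\mathbb E\sum_x\Big|\frac1r\sum_i\sigma_iK(v_i,x)\Big|\le\frac2\eta\sqrt{\frac Nr}<\frac\eta{2N}.$$

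Fix points for which the supremum is below $\eta/(2N)$, and let $X_0$ be the set of these points.

Take $x\in X$ and $f:X\to[0,1]$. Put $c=K^2f(x)$ and $g=f-c$. By Markov's inequality,

$$K_x\{Kg\le\eta\}\ge1-\frac c{c+\eta}\ge\frac\eta2.$$

By (2), $\mathbb E_\pi\psi(Kg)\ge\eta/(2N)$. So some $v\in X_0$ has $\psi(Kg(v))>0$, which means $Kf(v)<K^2f(x)+2\eta$.

This holds for every $f$. The minimax theorem therefore gives $H_x\in\mathcal P(X_0)$ with $\|H_xK-K_xK\|\le2\eta$. Averaging over $x\sim p$ proves the lemma. ∎

We now prove the theorem. Write $e=\|p-pK\|$. Under the extra condition on $m$, lemma 11 applies with $X_0=X$. Adding $\|p-pK^2\|\le2e$ gives the bound $t(e+3\eta)$.

In general, take $X_0$ and $H$ from lemma 12, so that $r=|X_0|\le17n^3\eta^{-7}$. Since $\log n\le(t-1)n^{1/(t-1)}$,

$$\log(4tr)\le\log68+\log t+3\log n+7\log(1/\eta)\le10\,t\,n^{1/(t-1)}/\eta.$$

Thus $m\ge640\,t\,\eta^{-5}n^{t/(t-1)}$ is enough for lemma 11. Take $F,G$ from that lemma and put $p'=pH$. By lemma 12,

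$$\|p'K-p'K^2\|\le e+4\eta,\qquad\|p-p'K^2\|\le3e+2\eta.$$

Applying lemma 11 to $p'$ gives

$$\|p-pHFG\|\le3e+2\eta+(t-2)(e+4\eta)+3t\eta\le(t+1)(e+7\eta).$$

The required feature map is $HF$. ∎

#### 7.3.7 Proof of Theorem 8

The inequality $S_{\mathcal C}(n)\le U_{\mathcal C}(n)$ is immediate.

If $P_\theta$ is the pool of $P_1,\dots,P_k\in\mathcal C$ with weights $\theta$, then

$$\|P_\theta-P_\theta K\|=\sum_i\theta_i\|P_i-P_iK\|.$$

This expression is linear in $\theta$ and convex in $K$. The minimax theorem and lemma 4 give

$$\min_{K\in\mathcal K_n}\max_i\|P_i-P_iK\|=\max_\theta S_{P_\theta}(n)\le S_{\mathcal C}(n).$$

So the closed sets $\{K\in\mathcal K_n:\|P-PK\|\le S_{\mathcal C}(n)\}$, indexed by $P\in\mathcal C$, have the finite intersection property. By compactness they contain a common kernel. Its width is at most $n$, which proves $\mathrm{LP}_{\mathcal C}(n)\le S_{\mathcal C}(n)$.

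Finally, apply theorem 7 to a kernel attaining $\mathrm{LP}_{\mathcal C}(n)$. For each $P\in\mathcal C$, average the resulting bound over the class conditionals $p_y$. Lemma 4 then gives the stated bounds on $\delta(P,F)$, with the same $F$ for every $P$. ∎
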